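\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\CC{\mathcal{C}}
\def\HH{\mathcal{H}}

\title{Propositional Fuzzy Answer Set Programming Is Undecidable\\ for Generic Continuous T-Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stable model semantics of fuzzy propositional formulas leaves the choice of fuzzy operators to the user. We study it for a t-norm, its dual t-conorm and the standard negator. For all continuous t-norms outside a meager set, the halting problem reduces to the existence of a stable model of a finite propositional program consisting of constraints and rules with atomic heads. The reduction also works for one computable t-norm whose satisfiability problem is decidable. Consequently, the theorem on loop formulas has no effective extension to all continuous t-norms, even with auxiliary atoms. The existence of a stable model under \emph{some} continuous t-norm is undecidable for these programs, but decidable if no positive loop uses both the t-norm and the t-conorm. For arbitrary formulas it is $\Sigma^1_1$-complete. If continuity is dropped and the \L ukasiewicz and product operators are also available, it is equivalent to the existential second-order theory of the reals, and one instance is equivalent to the continuum hypothesis.
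\end{abstract}

\section{Introduction}\label{sec:intro}

Answer set programming (ASP) describes the solutions of a problem as the stable models of a logic program. Stable models are defined by a minimality condition, but in the propositional case this condition can be compiled away. The theorem on loop formulas turns every program, and indeed every formula, into a formula whose classical models are the stable models of the original \cite{lin04,ferraris06}. This is the basis for computing answer sets with satisfiability solvers.

Fuzzy answer set programming (FASP) replaces the two truth values by the interval $[0,1]$. Lee and Wang \cite{lee25} defined stable models for all fuzzy propositional formulas, with any t-norms as conjunctions and any t-conorms as disjunctions. They named the theorem on loop formulas among the results that they expected to carry over. There was good evidence for this. Janssen et al.\ \cite{janssen12} had proved it, for arbitrary left-continuous t-norms, when rule bodies are conjunctions. Bodies with t-conorms were left out of their theorem, but the known hardness results for larger languages stop at the second level of the polynomial hierarchy \cite{schockaert12,blondeel14,alviano15}.

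The freedom to choose operators raises a second question. Lee and Wang propagate trust through a social network with the product t-norm. To run the example on a solver they switch to the \L ukasiewicz t-norm, and a derived degree changes from $0.56$ to $0.5$. Which conclusions of a program survive a change of t-norm, or at least a small change? In monotonic fuzzy logic the corresponding question has a classical answer: the formulas valid for all continuous t-norms and their residua are the theorems of a decidable logic, H\'ajek's BL \cite{hajek98,cignoli00,baaz02}.

We show that neither loop formulas nor a counterpart of BL exist in this generality. Throughout, conjunction is a t-norm, negation is $1-x$, and disjunction is the dual t-conorm. From a Turing machine we compute a finite propositional program that consists of constraints and rules with atomic heads. If the machine does not halt, the program has no stable model under any continuous t-norm. If it halts, the program has a stable model under an open dense set of continuous t-norms. So FASP is undecidable for a generic fixed t-norm, and also when the t-norm is known only up to a tolerance, however small. The G\"odel, \L ukasiewicz and product t-norms are among the exceptions, since for each of them Tarski's algorithm decides the problem.

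We then construct a single computable t-norm under which satisfiability is decidable and the existence of a stable model is not. For this t-norm no algorithm translates stable models into models, whatever the size of its output. The obstacle is recursion through a conjunction and a disjunction together. When no positive loop uses both, it is decidable whether a program with atomic heads has a stable model under some continuous t-norm. For the full language of Lee and Wang we determine the exact degree of undecidability, both over continuous t-norms and over all t-norms.

Section~\ref{sec:prelim} recalls t-norms and fuzzy stable models. Section~\ref{sec:main} states the main theorem and describes the reduction. Section~\ref{sec:loops} treats loop formulas and the decidable cases, and Section~\ref{sec:exact} treats larger languages. Sections~\ref{sec:related} and~\ref{sec:concl} discuss related work and open questions. All proofs are collected in the appendix.

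\section{Preliminaries}\label{sec:prelim}

\subsection{Review: T-Norms}

As in \cite{lee25}, ``increasing'' is meant in the weak sense. A \emph{t-norm} is an increasing, commutative and associative operation $T$ on $[0,1]$ with unit $1$. Its \emph{dual t-conorm} is $1-T(1-x,1-y)$. The three basic pairs are
\[
\begin{array}{lll}
\text{G\"odel:} & x\wedge y=\min(x,y), & x\vee y=\max(x,y),\\
\text{\L ukasiewicz:} & x\otimes_l y=\max(x+y-1,0), & x\oplus_l y=\min(x+y,1),\\
\text{product:} & x\otimes_p y=xy, & x\oplus_p y=x+y-xy .
\end{array}
\]

Let $\CC$ be the set of continuous t-norms with the supremum metric. It is a complete metric space. A subset is \emph{comeager} if it contains a countable intersection of open dense sets; such a subset is dense. A property holds for a \emph{generic} continuous t-norm if it holds on a comeager set.

Let $\HH$ be the set of increasing bijections of $[0,1]$. The \emph{nilpotent} t-norms are those of the form
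\[
T_\varphi(x,y)=\varphi^{-1}\bigl(\varphi(x)\otimes_l\varphi(y)\bigr)\qquad(\varphi\in\HH).
\]
We use the following known facts.
\begin{itemize}
\item The nilpotent t-norms are dense in $\CC$ \cite[Chapter~8]{klement00}.
\item Every $T\in\CC$ is an \emph{ordinal sum} (the Mostert--Shields theorem \cite[Chapter~5]{klement00}). That is, the points with $T(x,x)\ne x$ form disjoint open intervals. On the closure of each, called a \emph{summand}, $T$ is isomorphic to $\otimes_l$ or to $\otimes_p$. On pairs that share no summand, $T$ is the minimum.
\item The first-order theory of the real field is decidable and has effective quantifier elimination \cite{tarski51}.
\end{itemize}

\subsection{Review: Fuzzy Stable Models}

\emph{Formulas} are built from atoms and rational constants in $[0,1]$. The connectives are the six operators above, the standard negator $\neg x=1-x$, the implications
\[
x\to y=\begin{cases}1&\text{if }x\le y,\\ y&\text{otherwise,}\end{cases}
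\qquad x\to_l y=\min(1-x+y,1),\qquad x\to_s y=\max(1-x,y),
\]
and two further symbols $\otimes$ and $\oplus$. These two denote a t-norm $T$ and its dual. (In \cite{lee25}, $\wedge,\vee,\neg,\to$ are written $\otimes_m,\oplus_m,\neg_s,\to_r$.)

An \emph{interpretation} $I$ maps the atoms of a formula $F$ into $[0,1]$. Together with $T$ it determines the value $v_I(F)$. We call $I$ a \emph{$T$-model} of $F$ if $v_I(F)=1$. Interpretations are ordered pointwise.

\begin{definition}[Lee and Wang \cite{lee25}]
The \emph{reduct} $F^I$ is $F$ if $F$ is an atom or a constant. Further, $(\neg G)^I$ is the constant $v_I(\neg G)$, and $(G\odot H)^I=(G^I\odot H^I)\wedge v_I(G\odot H)$ for binary $\odot$. A $T$-model $I$ of $F$ is \emph{$T$-stable} if no $J<I$ is a $T$-model of $F^I$.
\end{definition}

For $J\le I$, the conjunct $v_I(G\odot H)$ does not affect the value under $J$ when $\odot$ is a conjunction or a disjunction \cite[Proposition~1]{lee25}.

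\subsection{Programs}

A \emph{term} is a formula whose connectives are among $\otimes,\oplus,\wedge,\vee,\neg$. A \emph{rule} is a formula $B\to H$ whose \emph{body} $B$ and \emph{head} $H$ are terms. A \emph{program} is a finite $\wedge$-conjunction of rules.

A rule is a \emph{constraint} if all its atoms are in the scope of $\neg$. (In the customary form with head $0$, it would be written $B\otimes_l\neg H\to0$.) An \emph{atomic-head program} is a program in which every rule is a constraint or has an atom as its head.

Let $I$ be a model of a program and let $J\le I$. Then $J$ satisfies the reduct iff $B\le H$ for each rule, where atoms in the scope of $\neg$ are evaluated by $I$ and the others by $J$.

\begin{example}\label{ex:loop}
Let $p$ be a degree of distrust. Suppose that it is raised by a conflict of degree $0.2$ and then lowered by a reconciliation of the same degree:
\[
0.3\to p,\qquad (p\oplus0.2)\otimes\neg0.2\to p .
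\]
Under the \L ukasiewicz t-norm the two effects cancel, and the stable model has $p=0.3$. Under the product t-norm the second rule says $p\ge0.16+0.64p$, and the stable model has $p=4/9$.
\end{example}

\section{Undecidability for Atomic-Head Programs}\label{sec:main}

\subsection{Main Theorem}

\begin{thm}\label{thm:main}
From a Turing machine $M$ one can compute an atomic-head program $\Pi_M$ with the following properties.
\begin{itemize}
\item[(a)] If $M$ does not halt, then $\Pi_M$ has no $T$-stable model for any $T\in\CC$.
\item[(b)] If $M$ halts, then $\Pi_M$ has a $T$-stable model for every $T$ in an open dense subset of $\CC$.
\end{itemize}
\end{thm}

There are only countably many machines, and an open dense set meets every set that is dense somewhere. This gives the following corollary.

\begin{cor}\label{cor:generic}
\begin{itemize}
\item[(a)] For every $T$ in a comeager subset of $\CC$, the map $M\mapsto\Pi_M$ reduces the halting problem to the existence of a $T$-stable model.
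\item[(b)] Let $\mathcal K\subseteq\CC$ be dense in some nonempty open subset of $\CC$. It is undecidable whether an atomic-head program has a $T$-stable model for some $T\in\mathcal K$.
\end{itemize}
\end{cor}

Part (b) applies to $\CC$ itself, and to the continuous t-norms within any given distance $\varepsilon>0$ of $\otimes_l$ or $\otimes_p$. It also applies to the t-norms $T_\varphi$ with $\varphi$ piecewise linear over the rationals, although the problem is decidable for each of these separately.

Say that $\Pi$ \emph{entails} $G$ over $\mathcal K$ if $G$ holds in every $T$-stable model of $\Pi$ for every $T\in\mathcal K$. For $\mathcal K$ as in (b), $\Pi_M$ entails $0$ iff $M$ does not halt. So entailment over $\mathcal K$ has no sound and complete effective proof system.

The reduction rests on two observations about loops like the one in Example~\ref{ex:loop}.

\subsection{Loops as Universal Quantifiers}

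Fix a finite set of atoms, called \emph{parameters}. A \emph{word} is a composition of maps $t\mapsto t\otimes c$ and $t\mapsto t\oplus c$, where each $c$ is a term over the parameters. Every word denotes an increasing function. Let $A,B$ be terms over the parameters and let $w_1,\dots,w_r$ be words. A \emph{test} is a condition of one of three forms:
\begin{itemize}
\item a \emph{comparison}: $A\le B$;
\item an \emph{upward test}: for every $t\in[A,B)$ there is $i$ with $w_i(t)>t$;
\item a \emph{downward test}: for every $t\in(A,B]$ there is $i$ with $w_i(t)<t$.
\end{itemize}

An upward test is expressed with a new atom $p$ and the rules
\begin{equation}\label{eq:sweep}
A\to p,\qquad w_i(p)\to p\quad(1\le i\le r),\qquad \neg p\to\neg B .
\end{equation}
Informally, $p$ starts at $A$ and rises until no word lifts it further. The constraint demands that it reach $B$.

For a downward test we use duality. The function $\bar w(t)=1-w(1-t)$ is again a word, obtained by exchanging $\otimes$ and $\oplus$ and negating each $c$. The downward test is equivalent to the upward test for $\bar w_1,\dots,\bar w_r$ on $[\neg B,\neg A)$.

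\begin{prop}\label{prop:tests}
From a finite set of tests one can compute an atomic-head program such that, for every t-norm $T$, the program has a $T$-stable model iff some values of the parameters pass all the tests under $T$.
\end{prop}

\subsection{Perturbing the \L ukasiewicz T-Norm}

Consider the word
\[
\gamma_c(t)=(t\oplus c)\otimes\neg c .
\]
Under the \L ukasiewicz t-norm it is the identity for $t\le1-c$. An arbitrarily small perturbation turns any number of such words into independent, arbitrary bijections of a short interval.

\begin{prop}\label{prop:perturb}
Let $0<\delta\le1/4$ and $L=\delta/(k+1)$. Let $g_0,\dots,g_k$ be increasing bijections of $[0,L]$, where $g_0$ is the identity. Suppose that $\varphi\in\HH$ is the identity on $[1-\delta,1]$ and that
\[
\varphi(iL+x)=iL+g_i(x)\qquad(0\le i\le k,\ 0\le x\le L).
\]
Then, under $T_\varphi$, we have $x\oplus y=x+y$ whenever $x+y\le\delta$, and $\gamma_{iL}=g_i$ on $[0,L]$.
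\end{prop}

Nothing is assumed about $\varphi$ between $\delta$ and $1-\delta$. This is the source of density in Theorem~\ref{thm:main}.

\subsection{The Reduction}\label{ssec:reduction}

Let $\mathbf u_1=(1,0)$ and $\mathbf u_2=(0,1)$. The letter $d$ ranges over the two directions $1,2$.

\begin{definition}
A \emph{tiling system} consists of a finite set $C$ of colors, relations $R_1,R_2\subseteq C\times C$, a set $S\subseteq C$ of seeds, and a blank $z\in C$ with $(z,z)\in R_1\cap R_2$. A \emph{solution} is a map $\kappa:\N^2\to C$ such that $\kappa(0,0)\in S$, $(\kappa(n),\kappa(n+\mathbf u_d))\in R_d$ for all $n$ and $d$, and $\kappa(n)=z$ for all but finitely many $n$.
\end{definition}

From $M$ one can compute a tiling system that has a solution iff $M$ halts (Lemma~\ref{lem:tiling}). We lay the grid out on the line: the origin is a truth value $o$, and a step in direction $d$ is the map $t\mapsto t\oplus\alpha_d$. The two steps commute under every t-norm. A point $t$ carries the color $\ell$ if a word $\gamma_\ell$ lifts it. An extra color $\square$ fills the space between grid points, and a word $\gamma_d$ approximately undoes a step in direction $d$.

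Formally, the parameters are $a,o,e,b,\eta,\alpha_1,\alpha_2$, and $c_j$ for each $j$ in the disjoint union $C\cup\{\square,1,2\}$. We abbreviate $\gamma_{c_j}$ to $\gamma_j$. The program $\Pi_M$ is obtained by Proposition~\ref{prop:tests} from the following tests, taken for $d=1,2$.
\begin{itemize}
\item[(T0)] On $[0,1/2)$: \ $t\oplus\eta>t$.
\item[(T1)] $a\oplus\eta\le o$, \quad $o\le e$, \quad $\eta\le\alpha_d$, \quad $e\oplus\alpha_d\oplus\eta\le b$, \quad $b\le1/4$.
\item[(T2)] On $[a,b)$: \ $\gamma_\ell(t)>t$ for some $\ell\in C\cup\{\square\}$.
\item[(T3)] On $[o,o\oplus\eta)$: \ $\gamma_\ell(t)>t$ for some $\ell\in S$.
\item[(T4)] On $[a,b)$: \ $\gamma_d(t\oplus\alpha_d)>t$.
\item[(T5)] For each pair $(\ell,\ell')\in C\times(C\cup\{\square\})$ that is not in $R_d$, on $(a,b]$:
\[
\gamma_\ell(t)<t\quad\text{or}\quad\gamma_d(\gamma_{\ell'}(t\oplus\alpha_d))<t .
\]
\item[(T6)] For each $\ell\in C\setminus\{z\}$, on $(e,b]$: \ $\gamma_\ell(t)<t$.
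\end{itemize}

\section{Loop Formulas and Decidable Cases}\label{sec:loops}

\subsection{A T-Norm without Loop Formulas}

Corollary~\ref{cor:generic}(a) alone does not separate stable models from models, since a generic t-norm is not even computable. The next theorem does.

\begin{thm}\label{thm:fixed}
There is a computable nilpotent t-norm $T^*$ such that
\begin{itemize}
\item[(a)] it is decidable whether a formula has a $T^*$-model, and
\item[(b)] $\Pi_M$ has a $T^*$-stable model iff $M$ halts.
\end{itemize}
Part (a) remains true if the residuum of $T^*$ is added as a connective.
\end{thm}

\begin{cor}\label{cor:noloop}
No algorithm maps every atomic-head program $\Pi$ to a formula that has a $T^*$-model iff $\Pi$ has a $T^*$-stable model. This holds even if the formula may use new atoms and the residuum of $T^*$.
\end{cor}

Completion together with loop formulas would be such an algorithm, and so would an encoding by level rankings. Note that $T^*$ is isomorphic to the \L ukasiewicz t-norm. The two differ only in how they interact with the negator.

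\subsection{Separated Programs}

The \emph{dependency graph} of an atomic-head program has an edge from $p$ to $q$ if $q$ has an \emph{unnegated} occurrence, that is, one outside the scope of $\neg$, in the body of a rule with head $p$.

\begin{definition}
A strongly connected component $K$ of this graph \emph{uses} a connective if some occurrence of that connective, in the body of a rule with head in $K$, has an unnegated occurrence of an atom of $K$ in its scope. The program is \emph{separated} if no component uses both $\otimes$ and $\oplus$.
\end{definition}

Programs whose bodies are conjunctions are separated. The program in Example~\ref{ex:loop} is not.

\begin{thm}\label{thm:decidable}
The following problems are decidable:
\begin{itemize}
\item[(a)] whether a formula has a $T$-model for some $T\in\CC$;
\item[(b)] whether a separated atomic-head program has a $T$-stable model for some $T\in\CC$.
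\end{itemize}
\end{thm}

\section{Exact Degrees for Larger Languages}\label{sec:exact}

\subsection{Compound Heads}

A problem is in $\Sigma^1_1$ if it can be defined by an existential quantifier over functions from $\N$ to $\N$ followed by an arithmetical condition. With terms in the heads of rules, stability can describe an infinite computation that accumulates at a single truth value.

\begin{thm}\label{thm:analytic}
The problem whether a formula has a $T$-stable model for some $T\in\CC$ is $\Sigma^1_1$-complete. It is $\Sigma^1_1$-hard already for programs.
\end{thm}

\subsection{Arbitrary T-Norms}

The definition in \cite{lee25} allows nested implications and does not require conjunctions to be continuous. At that level of generality the problem belongs to set theory. An \emph{existential second-order sentence} about the real field consists of existential quantifiers over arbitrary functions and relations on $\R$, followed by a first-order formula.

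\begin{thm}\label{thm:eso}
The following problems are many-one reducible to each other:
\begin{itemize}
\item[(i)] whether a formula has a $T$-stable model for some t-norm $T$, continuous or not;
\item[(ii)] whether an existential second-order sentence is true in $(\R,+,\cdot,<)$.
\end{itemize}
\end{thm}

The reduction from (ii) to (i) uses the \L ukasiewicz and product operators as well as $\otimes$.

\begin{cor}\label{cor:ch}
There is a formula $F$ for which ZFC proves that $F$ has a $T$-stable model for some t-norm $T$ iff the continuum hypothesis holds.
\end{cor}

\section{Other Related Work}\label{sec:related}

The complexity of propositional FASP has been studied mainly for the \L ukasiewicz and G\"odel operators \cite{schockaert12,blondeel14,alviano15}. Recursion through a t-conorm is a recognized difficulty. It is excluded from the loop formulas of Janssen et al.\ \cite{janssen12} and from the ordered completion of Alviano and Pe\~naloza \cite{alviano15}, and Blondeel et al.\ \cite{blondeel14} show that it can make fixpoint iteration exponentially slow. Corollary~\ref{cor:noloop} shows that any translation covering all continuous t-norms needs a restriction of some kind. Stable models correspond to fuzzy equilibrium models \cite{schockaert12,lee25}, so our lower bounds hold for fuzzy equilibrium logic with the same operators.

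The closest undecidability result that we know is due to Jenei, Kreinovich, Ponevac and Al Bayyari \cite{jenei07}. They show that Tarski's algorithm cannot be extended to real arithmetic with quantifiers over t-norms. Theorems~\ref{thm:main} and~\ref{thm:fixed} concern a much weaker language, without quantifiers or arithmetic, and they cover fixed t-norms. Undecidability is also known for fuzzy description logics \cite{borgwardt15}, where the domain of individuals is unbounded. Monotonic logics that combine t-norms with an independent involutive negation were introduced in \cite{esteva00}, and Theorem~\ref{thm:decidable}(a) is a variation on the ordinal-sum argument used for BL \cite{baaz02}.

Several of our tools are borrowed. Encodings of computations by unary predicates on an additive line appear in \cite{halpern91,horbach17}. The search for monotone functions that satisfy strict inequalities is undecidable in term rewriting as well \cite{zantema95}. The t-norm $T^*$ is built by Robinson's finite forcing \cite{hodges85}. The proof of Theorem~\ref{thm:eso} adapts the saturation technique of Eiter and Gottlob \cite{eiter95} and the standard rule $w\oplus_l w\to w$ that makes an atom Boolean \cite{alviano15}. It also adapts the known construction of t-norms with arbitrary values on a line \cite{klement00}.

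\section{Conclusion}\label{sec:concl}

In Boolean propositional logic, passing from models to stable models costs at most one level of the polynomial hierarchy. In fuzzy propositional logic it can turn a decidable problem into an undecidable one. A positive loop inspects a whole interval of truth values, and a loop through both a t-norm and its dual can find a computation there.

Two questions remain open. For atomic-head programs over $\CC$, we have shown only that the existence of a stable model is at least as hard as the halting problem and belongs to $\Sigma^1_1$. Also, Corollary~\ref{cor:generic} says nothing about nowhere dense classes of t-norms, of which the $1$-Lipschitz t-norms are a natural example.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:tests}}

\begin{proof}
Replace each downward test by the equivalent upward test. The program consists of the rule $\neg\neg x\to x$ for each parameter $x$, the constraint $\neg B\to\neg A$ for each comparison $A\le B$, and the rules \eqref{eq:sweep}, with a separate atom $p$, for each upward test.

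The rule $\neg\neg x\to x$ holds in every $I$, and its reduct forces $J(x)=I(x)$ for $J\le I$. So the parameters can take any values and cannot be lowered. Fix their values, and for an upward test let
\[
X=\{t\in[A,1] : w_i(t)\le t\text{ for all }i\}.
\]
This set contains $1$. It also contains $\mu=\inf X$, since $w_i(\mu)\le w_i(t)\le t$ for all $t\in X$. An interpretation is therefore stable iff it gives each atom $p$ the corresponding value $\mu$ and satisfies the constraints. The constraint in \eqref{eq:sweep} says $\mu\ge B$, that is, $X\cap[A,B)=\emptyset$. This is the upward test.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:perturb}}

\begin{proof}
If $x+y\le\delta$, then $\varphi$ fixes $1-x$, $1-y$ and $1-x-y$. So $T_\varphi(1-x,1-y)=1-x-y$, which gives $x\oplus y=x+y$. For $x\in[0,L]$ it follows that
\[
\gamma_{iL}(x)=T_\varphi(iL+x,\,1-iL)=\varphi^{-1}\bigl(iL+g_i(x)+(1-iL)-1\bigr)=g_i(x),
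\]
because $\varphi$ is the identity on $[0,L]$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:tiling}
From a Turing machine $M$ one can compute a tiling system that has a solution iff $M$ halts.
\end{lemma}

\begin{proof}
A Wang square is a unit square with labeled sides; adjacent squares must agree on their common side. From $M$ one can compute a finite set $W$ of Wang squares that tiles some rectangle with an all-white boundary iff $M$ halts. Indeed, the halting problem reduces to Post's correspondence problem, and \cite[Lemma~3.2]{yang14} reduces that to the rectangle problem for labeled polyominoes. Cut these into unit squares, with a fresh label for each cut.

Let the colors be $z$ and the pairs $(w,X)$, where $w\in W$ and $X\subseteq\{\text{left},\text{right},\text{bottom},\text{top}\}$ is a set of white sides of $w$. The seeds are the pairs with $\text{left},\text{bottom}\in X$. The relation $R_1$ consists of
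\begin{itemize}
\item the pairs $((w,X),(w',X'))$ such that $\text{right}\notin X$, $w'$ fits to the right of $w$, and $X,X'$ agree on bottom and top;
\item the pairs $((w,X),z)$ with $\text{right}\in X$, and the pair $(z,z)$.
\end{itemize}
Define $R_2$ in the same way with the two axes exchanged.

A white rectangle gives a solution: mark its boundary sides and pad with $z$. Conversely, in a solution the nonblank part of the first row ends at a cell $(i_0,0)$ marked right, and that of the first column ends at a cell $(0,j_0)$ marked top. By induction on $i+j$, each cell $(i,j)\le(i_0,j_0)$ is nonblank, is marked right iff $i=i_0$, and is marked top iff $j=j_0$. The marks bottom and left propagate along the first row and column. So these cells form a white rectangle.
\end{proof}

\begin{lemma}\label{lem:sound}
If some parameter values pass {\rm(T0)--(T6)} under some $T\in\CC$, then the tiling system has a solution.
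\end{lemma}

\begin{proof}
Since $x\le x\oplus y$, (T1) gives $a\le o\le e\le e\oplus\alpha_d\le b\le1/4$. With (T0) it follows that $a<o<o\oplus\eta$ and $e\oplus\alpha_d<b$.

Define $t_n$ for $n\in\N^2$ by $t_{(0,0)}=o$ and $t_{n+\mathbf u_d}=t_n\oplus\alpha_d$. This is well defined because $\oplus$ is commutative and associative. Let
\[
D=\{n : t_n\le e\},\qquad D'=D\cup(D+\mathbf u_1)\cup(D+\mathbf u_2).
\]
Both sets contain the origin and are downward closed, and $t_n\in(a,b)$ for $n\in D'$.

The set $D$ is finite. To see this, let $s_0=o$ and $s_{k+1}=s_k\oplus\eta$, so that $t_{(i,j)}\ge s_{i+j}$. If all $s_k$ were at most $e$, their limit $s\le1/4$ would satisfy $s\oplus\eta=s$ by continuity, contrary to (T0).

By (T2) and (T3), we can choose for each $n\in D'$ an element $\kappa(n)\in C\cup\{\square\}$ with $\gamma_{\kappa(n)}(t_n)>t_n$, in such a way that $\kappa(0,0)\in S$. Suppose that $n$ and $n'=n+\mathbf u_d$ are in $D'$ and that $\kappa(n)\in C$. By monotonicity and (T4),
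\[
\gamma_d\bigl(\gamma_{\kappa(n')}(t_n\oplus\alpha_d)\bigr)\ \ge\ \gamma_d(t_n\oplus\alpha_d)\ >\ t_n .
\]
So both alternatives of (T5) fail at $t_n$ for the pair $(\kappa(n),\kappa(n'))$. Hence this pair is in $R_d$, and in particular $\kappa(n')\in C$. By induction from the origin, $\kappa$ maps $D'$ into $C$ and respects $R_1$ and $R_2$ there.

By (T6), $\kappa(n)=z$ for $n\in D'\setminus D$. Put $\kappa(n)=z$ outside $D'$ as well. The condition on $n$ and $n+\mathbf u_d$ has been checked when $n\in D$. When $n\notin D$, both cells are blank. So $\kappa$ is a solution.
\end{proof}

For the converse we need a finite certificate that a test is passed. Given an upward test, let
\[
\tau_0=A,\qquad \tau_{j+1}=\max(\tau_j,w_1(\tau_j),\dots,w_r(\tau_j)).
\]
The test is \emph{passed in $m$ steps} if $\tau_m>B$. By induction, every $\tau_j$ is at most the number $\mu$ in the proof of Proposition~\ref{prop:tests}, so such a test is indeed passed. A downward test is passed in $m$ steps if the equivalent upward test is. Let $(*_m)$ be the following statement about a t-norm:
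\begin{quote}
there are parameter values such that $\eta>0$, the inequalities (T1) hold strictly, and the tests (T2)--(T6) are passed in $m$ steps.
\end{quote}
A \emph{sketch} is a finite, strictly increasing partial function from $[0,1]$ to $[0,1]$ that fixes $0$ and $1$.

\begin{lemma}\label{lem:complete}
If the tiling system has a solution, then there is $m$ such that every sketch extends to some $\varphi\in\HH$ for which $T_\varphi$ satisfies $(*_m)$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a solution. We first satisfy the tests on the interval $[0,7]$, with $+$ in place of $\oplus$ and suitable bijections $g_j$ in place of the words $\gamma_j$. Then we rescale.

Put $a=1$, $o=2$, $e=3$ and $b=5$. Choose $\alpha_1,\alpha_2\in(0,1/2]$ with irrational ratio, so small that $t_{(i,j)}=2+i\alpha_1+j\alpha_2$ is at most $5/2$ whenever $\kappa(i,j)\ne z$. The set $P=\{n : t_n\le8\}$ is finite, and the points $t_n$ are distinct. Choose $\lambda>0$ such that the points $t_n$ with $n\in P$ are at least $20\lambda$ apart. Then $20\lambda\le\alpha_1$, so $8\lambda\le1/5$. Let $\eta=\lambda\min(\alpha_1,\alpha_2)/2$. Define
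\begin{align*}
h_n(t)&=\lambda t_n-|t-t_n| &&(n\in P),\\
f_\ell(t)&=\max\bigl(\{-1\}\cup\{h_n(t) : n\in P,\ \kappa(n)=\ell\}\bigr) &&(\ell\in C),\\
f_\square(t)&=\eta-\max_{\ell\in C}f_\ell(t).
\end{align*}
Thus $h_n$ is positive on a small interval around $t_n$, and these intervals widen slightly with each step on the grid. The functions $f_\ell$ and $f_\square$ are $1$-Lipschitz, with values in $[-1,2]$. On $[3/4,6]$ put
\[
g_\ell(t)=t+f_\ell(t)/4\quad(\ell\in C\cup\{\square\}),\qquad g_d(t)=t-\alpha_d+\eta/8\quad(d=1,2).
\]
These functions are continuous and strictly increasing, with values in $(0,7)$. Extend them to increasing bijections of $[0,7]$. For $t\in[1,5]$, the points $t$, $t+\alpha_d$ and $g_\ell(t+\alpha_d)$ lie in $[3/4,6]$, so the tests involve only the displayed formulas.

The inequalities (T1) hold strictly, apart from $b\le1/4$, which will follow from the rescaling. We check (T2)--(T6) on the \emph{closures} of their intervals.
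\begin{itemize}
\item[(T2)] Either $f_\ell(t)>0$ for some $\ell\in C$, or $f_\square(t)\ge\eta>0$.
\item[(T3)] On $[2,2+\eta]$ we have $h_{(0,0)}(t)\ge2\lambda-\eta>0$.
\item[(T4)] We have $g_d(t+\alpha_d)=t+\eta/8$.
\item[(T5)] Suppose that $t\in[1,5]$ and $g_\ell(t)\ge t$. Then $h_n(t)\ge0$ for some $n\in P$ with $\kappa(n)=\ell$, so $|t-t_n|\le8\lambda$. Let $n'=n+\mathbf u_d$ and $t'=t+\alpha_d$. Then $n'\in P$ and
\[
h_{n'}(t')=h_n(t)+\lambda\alpha_d\ge2\eta,
\]
so $f_\square(t')\le-\eta$. Every other $n''\in P$ satisfies $h_{n''}(t')\le8\lambda-12\lambda\le-\eta$. If $(\ell,\ell')\notin R_d$, then $\ell'\ne\kappa(n')$, and hence $f_{\ell'}(t')\le-\eta$. Therefore $g_d(g_{\ell'}(t'))\le t-\eta/4+\eta/8<t$.
\item[(T6)] If $\kappa(n)\ne z$ and $t\ge3$, then $h_n(t)\le1/5-1/2<0$.
\end{itemize}
By compactness there is $\varepsilon>0$ such that, for each of these tests and each point of its closed interval, one of the required inequalities holds with margin $\varepsilon$. The intervals have length at most $4$. So the tests are passed in $m$ steps for any fixed $m>4/\varepsilon$.

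Now let $\pi$ be a sketch. Choose $\delta\in(0,1/4]$ such that all points of the domain and range of $\pi$, other than $0$ and $1$, lie in $(\delta,1-\delta)$. Let $k=|C|+3$ and $L=\delta/(k+1)$. Rescale $[0,7]$ linearly to $[0,L]$, together with the values and functions chosen above. Number the functions $g_j$ from $1$ to $k$, and let $c_j=iL$ if $g_j$ has number $i$. Define $\varphi$ on $[0,\delta]\cup[1-\delta,1]$ as in Proposition~\ref{prop:perturb}, and in between by linear interpolation through the points of $\pi$. By that proposition, the words $\gamma_j$ and the sums in (T1)--(T6) take their intended values under $T_\varphi$. Also $b=5L/7<1/4$. So $(*_m)$ holds, and $m$ does not depend on $\pi$.
\end{proof}

\begin{lemma}\label{lem:t0}
If $\varphi\in\HH$ and $\eta>0$, then {\rm(T0)} is passed in finitely many steps under $T_\varphi$.
\end{lemma}

\begin{proof}
For $t<1$ we have $\varphi(1-t)>0$ and $\varphi(1-\eta)<1$, so $T_\varphi(1-t,1-\eta)<1-t$. Thus $(t\oplus\eta)-t$ is positive on $[0,1/2]$, and by continuity it has a positive minimum there.
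\end{proof}

\noindent{\bf Theorem~\ref{thm:main}.} {\sl If $M$ does not halt, $\Pi_M$ has no $T$-stable model for any $T\in\CC$. If $M$ halts, it has one for all $T$ in an open dense subset of $\CC$.}

\begin{proof}
The first claim follows from Proposition~\ref{prop:tests} and Lemmas~\ref{lem:tiling} and~\ref{lem:sound}.

Suppose that $M$ halts. Let $U$ be the set of $T\in\CC$ under which some parameter values satisfy (T1) strictly and pass all other tests in finitely many steps. By Proposition~\ref{prop:tests}, $\Pi_M$ has a $T$-stable model for each $T\in U$.

For fixed parameter values and a fixed number of steps, the condition defining $U$ is a finite set of strict inequalities between values of terms. The value of a term at fixed arguments depends continuously on $T\in\CC$. So $U$ is open.

Let $\psi\in\HH$, and restrict $\psi$ to finer and finer finite grids. By Lemmas~\ref{lem:complete} and~\ref{lem:t0}, these sketches extend to functions $\varphi_1,\varphi_2,\ldots\in\HH$ with $T_{\varphi_n}\in U$. By monotonicity and uniform continuity, $\varphi_n$ and $\varphi_n^{-1}$ converge uniformly to $\psi$ and $\psi^{-1}$. So $T_{\varphi_n}$ converges to $T_\psi$. The closure of $U$ thus contains all nilpotent t-norms, and these are dense in $\CC$.
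\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

\noindent{\bf Theorem~\ref{thm:fixed}.} {\sl There is a computable nilpotent t-norm $T^*$ such that the existence of a $T^*$-model is decidable, even with the residuum, while $\Pi_M$ has a $T^*$-stable model iff $M$ halts.}

\begin{proof}
Consider the statements about $\varphi\in\HH$ of the form
\begin{equation}\label{eq:exist}
\exists x_1\dots x_r\in[0,1]\ \Bigl(\chi(x_1,\dots,x_r)\ \text{ and }\ \varphi(x_i)=x_j\text{ for all }(i,j)\in E\Bigr),
\end{equation}
where $\chi$ is a quantifier-free formula of the real field and $E$ is a set of pairs of indices. Under $T_\varphi$, the equation $x\otimes y=u$ is equivalent to $\varphi(x)\otimes_l\varphi(y)=\varphi(u)$. The residuum has the same description with $\to_l$, and $\oplus$ reduces to $\otimes$ by taking complements. By naming all intermediate values, we can therefore write both ``$F$ has a $T_\varphi$-model'' and ``$T_\varphi$ satisfies $(*_m)$'' effectively in the form \eqref{eq:exist}.

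Enumerate the statements \eqref{eq:exist} as $\Theta_1,\Theta_2,\dots$. We compute sketches $\pi_0\subseteq\pi_1\subseteq\cdots$ with real algebraic entries, starting from $\pi_0=\{(0,0),(1,1)\}$. At stage $n$, ask whether there are $x_1,\dots,x_r\in[0,1]$ that satisfy the formula $\chi$ of $\Theta_n$ and make
\[
\pi_{n-1}\cup\{(x_i,x_j):(i,j)\in E\}
\]
a sketch. This is a first-order question about the real field with algebraic parameters, so it is decidable. If the answer is yes, there are algebraic witnesses; find some by search and add the pairs. In either case, add at most two more pairs so that the $n$-th rational number of $[0,1]$ is in both the domain and the range. The result is $\pi_n$.

The union of the sketches is an increasing bijection between dense subsets of $[0,1]$, so it extends to a unique $\varphi\in\HH$. The functions $\varphi$ and $\varphi^{-1}$ are continuous and increasing, and their values at rational points can be computed exactly. Hence they are computable, and so is $T^*=T_\varphi$.

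If the answer at stage $n$ was yes, then $\Theta_n$ holds for $\varphi$, with the chosen witnesses. If it was no, then $\Theta_n$ fails for every extension of $\pi_{n-1}$, including $\varphi$. So the truth of $\Theta_n$ is decidable, which proves (a).

Suppose that $M$ halts, and take $m$ from Lemma~\ref{lem:complete}. Every sketch has an extension that satisfies $(*_m)$, so the answer was yes at the stage that treated this statement. Thus $T^*$ satisfies $(*_m)$. By Lemma~\ref{lem:t0} and Proposition~\ref{prop:tests}, $\Pi_M$ has a $T^*$-stable model. If $M$ does not halt, it has none by Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:decidable}}

\begin{lemma}\label{lem:ea}
Given a quantifier-free formula $\chi$ in the language $\{<,0,1,\otimes\}$, it is decidable whether $\exists x_1\dots x_n\,\forall\mathbf y\,\chi$ holds in $[0,1]$ for some $T\in\CC$.
\end{lemma}

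\begin{proof}
Suppose that it holds for $T$, with witnesses $x_1,\dots,x_n$. Cut $[0,1]$ at each idempotent $x_i$, and at the endpoints of the summand containing each other $x_i$. This gives at most $2n+1$ pieces. A piece with some $x_i$ in its interior is a summand. On each other piece where $T$ is not the minimum, replace $T$ by a copy of $\otimes_p$. Call the resulting t-norm $T'$.

We claim that $\forall\mathbf y\,\chi$ still holds. Otherwise take a counterexample for $T'$, and let $Y$ be the finite set of values of the subterms of $\chi$. Each replaced piece contains a summand of $T$. Map the points of $Y$ in the interior of the piece into the interior of that summand, preserving order and products. In standard coordinates, use $u\mapsto u$ for a product summand, and $u\mapsto1+\varepsilon\log u$ with small $\varepsilon>0$ for a \L ukasiewicz summand. Fix all other points. On pairs that are not interior to a common piece, both $T$ and $T'$ are the minimum. So the image is a counterexample for $T$, a contradiction.

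It therefore suffices to examine ordinal sums of at most $2n+1$ pieces, each a copy of $\wedge$, $\otimes_l$ or $\otimes_p$. Up to isomorphism there are finitely many of these, and Tarski's algorithm applies to each.
\end{proof}

\noindent{\bf Theorem~\ref{thm:decidable}.} {\sl It is decidable whether a formula has a $T$-model for some $T\in\CC$, and whether a separated atomic-head program has a $T$-stable model for some $T\in\CC$.}

\begin{proof}
(a) Introduce one variable for the value of each subformula and one for its complement. Being a $T$-model is the conjunction of a condition $\chi_1$ over the real field, which does not mention $T$, and a conjunction $\chi_2$ of equations $x\otimes y=u$. Go through the finitely many ways of ordering the variables together with $0$ and $1$, ties allowed. For each ordering, decide whether $\chi_1$ has a solution ordered in that way. Using Lemma~\ref{lem:ea}, decide also whether $\chi_2$ has such a solution for some $T\in\CC$.

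If a model exists, both answers are yes for its ordering. Conversely, if both are yes, some $\rho\in\HH$ maps the solution of $\chi_2$ onto the solution of $\chi_1$. The latter then satisfies both conditions under the continuous t-norm $\rho(T(\rho^{-1}x,\rho^{-1}y))$.

(b) A model $I$ of an atomic-head program is unstable iff, for some component $K$, there is $J<I$ that agrees with $I$ outside $K$ and satisfies the reducts of the rules with head in $K$. Indeed, such a $J$ satisfies the other reducts too, since their heads keep their values and their bodies do not grow. Conversely, let $J<I$ satisfy the whole reduct. Choose a component $K$ on which $J$ differs from $I$ and from which no other such component is reachable, and reset $J$ to $I$ outside $K$.

Consider the statement that no such $J$ exists for $K$. Subterms without unnegated atoms of $K$ keep their values under $I$, for which we have variables. The remaining connectives are $\wedge$, $\vee$ and at most one of $\otimes$ and $\oplus$. If $\oplus$ occurs, pass to complements throughout. Since $\wedge$ and $\vee$ can be eliminated by case distinctions, the statement is a universal formula in $\{<,0,1,\otimes\}$. Add these formulas to $\chi_2$ and proceed as in (a).
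\end{proof}

\subsection{Proof of Theorem~\ref{thm:analytic}}

A \emph{difference condition} $\Phi(\mathbf x,\mathbf x')$ on $\mathbf x,\mathbf x'\in\N^5$ is built by ``and'' and ``or'' from inequalities $y+j\le y'+j'$, where $y,y'$ are among the ten variables and $j,j'\in\N$. A \emph{run} of $\Phi$ is an infinite sequence $\mathbf x_0=\mathbf 0,\mathbf x_1,\dots$ with $\Phi(\mathbf x_n,\mathbf x_{n+1})$ for all $n$.

\begin{lemma}\label{lem:diff}
There is a computable family of difference conditions for which the existence of a run is $\Sigma^1_1$-hard, and in which every condition with a run has a run that is strictly increasing in each coordinate.
\end{lemma}

\begin{proof}
It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine, started at location $0$ with empty counters, has a computation that visits location $0$ infinitely often \cite{alur94}. Encode a location $q$, counters $c_1,c_2$ and a countdown $r$ by the vector $(u,u+q,u+c_1,u+c_2,u+r)$. Let $K\ge2$ exceed all locations. Let $\Phi$ say that $u'=u+K$, that the machine can step from $(q,c_1,c_2)$ to $(q',c_1',c_2')$, that $r'\ge0$, and that $q=0$ or $r'=r-1$. This can be written as a difference condition; for instance, $c_1'=c_1+1$ becomes $x_3'=x_3+K+1$.

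A run visits location $0$ infinitely often, since $r$ cannot decrease forever. Conversely, given such a computation, let $r$ be the time until the machine is next at location $0$, with $r=0$ when it is there. This gives a run. None of $q,c_1,c_2,r$ ever drops by $K$ or more, so all coordinates increase strictly.
\end{proof}

\noindent{\bf Theorem~\ref{thm:analytic}.} {\sl The existence of a $T$-stable model for some $T\in\CC$ is in $\Sigma^1_1$ for formulas and is $\Sigma^1_1$-hard for programs.}

\begin{proof}
\emph{Membership.} Code $T$ by its values at rational points. It is an arithmetical property of a code that it describes a continuous t-norm. Being a $T$-model is arithmetical in $I$ and this code. After case distinctions for $\to$, the statement that some $J<I$ satisfies $F^I$ is a finite disjunction of statements ``$f(J)\ge0$ and $g(J)>0$ for some $J\in[0,1]^n$.'' Here $f$ and $g$ are continuous functions composed from $T$, polynomials, $\min$, $\max$ and the values of $I$. By compactness, such a statement holds iff there is $k$ such that for every $l$ some rational $J$ has $f(J)>-1/l$ and $g(J)>1/k$. This is arithmetical. Quantifying existentially over $T$ and $I$ gives a $\Sigma^1_1$ definition.

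\medskip
\emph{The program.} Let $\Phi$ be a condition from Lemma~\ref{lem:diff}. Put $b=L=1/32$ and $a=1/64$. Name the seven words $\gamma_L,\gamma_{2L},\dots,\gamma_{7L}$ as $s,\nu,g_1,\dots,g_5$. Obtain $\Phi^\circ(t)$ from $\Phi$ by replacing each inequality $y+j\le y'+j'$ with $s^{3j}(y)<s^{3j'+1}(y')$, and then each $x_i$ with $g_i(t)$ and each $x_i'$ with $g_i(s^3(t))$. Consider the following requirements, for $i=1,\dots,5$.
\begin{itemize}
\item[(A)] All seven words fix $b$. Moreover, $g_i(a)=a$ and $\nu(a)\le a$.
\item[(B)] For all $t\in[a,b)$: \ $t<s(t)<b$ and $g_i(t)<b$.
\item[(C)] For all $t\in[a,b)$: either $t<\nu(t)$, or all of the following hold:
\[
s^2(t)<\nu(s(t)),\qquad \nu(s^3(t))<s^3(t),\qquad \nu(g_i(t))<g_i(t),\qquad \Phi^\circ(t).
\]
\end{itemize}
Express (A) by rules without atoms. Write the conditions on $t$ in (B) and (C) as a conjunction of clauses ``$u_1(t)<v_1(t)$ or \dots\ or $u_r(t)<v_r(t)$.'' Each $u_j$ and $v_j$ is a possibly empty composition of the seven words, or the constant $b$. For each clause take a new atom $p$ and the rules
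\[
a\to p,\qquad v_j(p)\to u_j(p)\quad(1\le j\le r),\qquad \neg p\to\neg b,\qquad\neg b\to\neg p .
\]
The only candidate for a model gives every atom the value $b$, and it is a model iff (A) holds. In that case $p$ can be lowered to $t$ in the reduct iff $t\in[a,b)$ and the clause of $p$ fails at $t$. So the program has a $T$-stable model iff (A)--(C) hold under $T$.

\medskip
\emph{From a t-norm to a run.} Suppose that (A)--(C) hold under $T\in\CC$. By (B) and continuity, the points $t_n=s^n(a)$ increase strictly and converge to $b$. Put $t_{-1}=0$. Call $x\in[a,b)$ a \emph{node} if $\nu(x)\le x$. By (A)--(C), $a$ is a node, and $s^3$ and the $g_i$ map nodes to nodes. In particular, each $t_{3n}$ is a node.

For $x\in[t_{3n+1},t_{3n+2}]$, (C) at $t_{3n}$ gives $\nu(x)\ge\nu(t_{3n+1})>t_{3n+2}\ge x$, so $x$ is not a node. Hence every node $x$ lies in $(t_{3n-1},t_{3n+1})$ for a unique $n\in\N$, which we denote by $|x|$. For nodes $x$ and $y$, the monotonicity of $s$ gives
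\[
|s^3(x)|=|x|+1,\qquad\text{and}\qquad x<s(y)\ \Longrightarrow\ x<t_{3|y|+2}\ \Longrightarrow\ |x|\le|y| .
\]
So $s^{3j}(y)<s^{3j'+1}(y')$ implies $|y|+j\le|y'|+j'$ for nodes $y,y'$. Since $\Phi$ contains no negation and $\Phi^\circ(t_{3n})$ holds for all $n$, the vectors $\mathbf x_n=(|g_1(t_{3n})|,\dots,|g_5(t_{3n})|)$ form a run.

\medskip
\emph{From a run to a t-norm.} Let $(\mathbf x_n)$ be a strictly increasing run, with coordinates $x_{n,i}$, and put $x_{n,i}=n$ for $n<0$. Identify $(0,b)$ with $\R$ by an increasing bijection that sends $a$ to $0$. By Proposition~\ref{prop:perturb} with $k=7$ and $\delta=1/4$, any seven increasing bijections of $\R$ are the values of our seven words under some $T_\varphi$, and the words then fix $b$. For integers $n$ and $|\xi|\le1/4$, put
\begin{gather*}
s(n+\xi)=n+1+\xi/2,\qquad g_i(3n+\xi)=3x_{n,i}+\xi/2,\\
\nu(3n\pm\tfrac14)=3n\pm\tfrac14,\qquad\nu(3n)=3n-\tfrac18,\qquad\nu(3n+\tfrac12)=3n+\tfrac52,
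\end{gather*}
and interpolate linearly. These are increasing bijections of $\R$, and (A) and (B) hold.

We have $\nu(t)<t$ if the distance from $t$ to $3\mathbb Z$ is less than $1/4$, and $\nu(t)>t$ if it is greater. So for (C) it remains to consider $t=3n+\xi$ with $n\ge0$ and $|\xi|\le1/4$. Then $\nu(s(t))>3n+5/2>s^2(t)$. The points $s^3(t)$ and $g_i(t)$ are within $1/8$ of $3\mathbb Z$, so $\nu$ lowers them. Finally, suppose that an inequality $y+j\le y'+j'$ holds at $(\mathbf x_n,\mathbf x_{n+1})$. The two sides of its translation are within $1/8$ of $3(y+j)$ and $3(y'+j')+1$ respectively, so the translation holds too. Hence $\Phi^\circ(t)$ holds.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:eso} and Corollary~\ref{cor:ch}}

\begin{lemma}\label{lem:sat}
Let $\chi(y_1,\dots,y_n)$ be a Boolean combination of polynomial inequalities with integer coefficients and of equations $y_i\otimes y_j=y_k$. One can compute a formula that, for every t-norm $T$, has a $T$-stable model iff $\chi$ has no solution in $[0,1]^n$ under $T$.
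\end{lemma}

\begin{proof}
Rearrange each polynomial inequality so that both sides have nonnegative coefficients, and divide it by a large integer. Both sides are then values of formulas in $\otimes_p$, $\oplus_l$ and rational constants. So $\chi$ can be built by ``and'' and ``not'' from inequalities $A>B$ between formulas without negations or implications.

Take a new atom $w$, and write ${\sim}G$ for $G\to w$. Obtain $\chi^\sharp$ from $\chi$ by replacing ``and'' with $\wedge$, ``not'' with $\sim$, and $A>B$ with
\[
{\sim}{\sim}\bigl((A\to_l(B\vee w))\to_l w\bigr).
\]
When $w=1$, the formula $\chi^\sharp$ and all implications in it have value $1$. When $w=0$, the formula after ${\sim}{\sim}$ has value $\max(A-B,0)$, so $\chi^\sharp$ has value $1$ if $\chi$ holds and $0$ otherwise. Let
\[
F=\neg\neg w\ \wedge\ (w\oplus_l w\to w)\ \wedge\ \bigwedge_i(w\to y_i)\ \wedge\ \chi^\sharp .
\]
The only model $I$ of $F$ gives every atom the value $1$. Every implication in $F$ has value $1$ under $I$, so $F^I$ is equivalent to $F$ without its first conjunct. A model $J$ of $F^I$ has $J(w)\in\{0,1\}$, and $J(w)=1$ implies $J=I$. If $J(w)=0$, then $J$ satisfies $F^I$ iff $J(y_1),\dots,J(y_n)$ is a solution of $\chi$.
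\end{proof}

For a t-norm $T$ and $0<u<1$, let $h_T(u)=2\,T\bigl(\frac{3+u}4,\frac{3-u}4\bigr)$.

\begin{lemma}\label{lem:wild}
Every function $h:(0,1)\to(0,1)$ equals $h_T$ for some t-norm $T$.
\end{lemma}

\begin{proof}
Put $h(0)=0$ and $T(x,1)=T(1,x)=x$. For $x,y<1$, let $T(x,y)$ be $0$, $h(2|x-y|)/2$ or $1/2$, according as $x+y$ is less than, equal to or greater than $3/2$. Then $T$ is commutative and $h_T=h$. For $x,y<1$ we have $T(x,y)\le1/2$, and $T(x,y)=0$ unless both $x$ and $y$ exceed $1/2$. It follows that $T$ is increasing. It also follows that any product of three numbers below $1$ is $0$ under both bracketings, so $T$ is associative.
\end{proof}

\noindent{\bf Theorem~\ref{thm:eso}.} {\sl The existence of a $T$-stable model of a formula for some t-norm $T$ is many-one equivalent to the truth of existential second-order sentences in the real field.}

\begin{proof}
The statement that a formula has a $T$-stable model for some t-norm $T$ is itself an existential second-order sentence about the real field. This gives one reduction.

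For the other, let $\Theta$ be such a sentence. Replace relations by functions and Skolemize, so that $\Theta$ becomes $\exists f_1\dots f_k\,\forall\mathbf x\,\theta$ with $\theta$ quantifier-free. We may assume that all $f_i$ are unary. Indeed, choose injections $u_1,\dots,u_r$ of $\R$ into disjoint parts of a set that is linearly independent over $\mathbb Q$. The sum $u_1(x_1)+\dots+u_r(x_r)$ determines $x_1,\dots,x_r$. So every $r$-ary function has the form $f(u_1(x_1)+\dots+u_r(x_r))$, and we can quantify over $f,u_1,\dots,u_r$ instead.

Fix a bijection $\beta:\R\to(0,1)$ that is definable in the real field without parameters. Consider the following condition on a t-norm $T$: the function $h_T$ maps $(0,1)$ into $(0,1)$, and the functions
\[
f_i(x)=\beta^{-1}\Bigl(h_T\Bigl(\frac{i-1+\beta(x)}{k}\Bigr)\Bigr)\qquad(1\le i\le k)
\]
satisfy $\forall\mathbf x\,\theta$. By Lemma~\ref{lem:wild}, every tuple of unary functions arises in this way. So $\Theta$ is true iff some t-norm satisfies the condition.

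Name all arguments and values of the $f_i$ and of $T$ by further universally quantified variables. Use $\beta$ to replace the variables ranging over $\R$ by variables ranging over $(0,1)$, and eliminate quantifiers from the parts that do not mention $T$. The condition now says that a formula $\chi$ as in Lemma~\ref{lem:sat} has no solution. That lemma completes the reduction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ch}]
By Sierpi\'nski's theorem \cite{sierpinski34}, the continuum hypothesis holds iff there is $f:\R\times\N\to\R$ such that for all $x,y\in\R$ there is $n\in\N$ with $y=f(x,n)$ or $x=f(y,n)$. Moreover, $\N$ is the unique set $X\subseteq[0,\infty)$ such that $X\cap[0,1)=\{0\}$ and, for all $x\ge0$, $x\in X$ iff $x+1\in X$. So the hypothesis is equivalent to an existential second-order sentence about the real field. Apply to this sentence the reduction of Theorem~\ref{thm:eso}, whose correctness was proved in ZFC.
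\end{proof}

\end{document}
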